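\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{e}}

\begin{document}

\title{Stochastic Dynamic Cutting Plane has no computable last-iterate rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convergence theorems for the Dynamic Cutting Plane method (DCuP) and its stochastic version StoDCuP state that the constraint violations of the current decisions tend to zero. We show that no computable rate can be added to this statement, even if the rate may depend on the instance. We construct a deterministic two-stage problem with eight variables, rational data, strictly feasible convex quadratic constraints, and a second-order cone representable cost. From a prescribed starting point and in exact arithmetic, all decisions of DCuP are uniquely determined, and the violation at iteration $k$ is not $O(r_k)$ for any computable sequence $r_k$ decreasing to zero. The proof shows that linearizations of convex quadratic constraints can execute any program. For strongly convex quadratic costs, we show that the convergence of the decisions and of their cost can be slower than any given computable rate. We also show that it is undecidable whether a run converges quadratically or later jumps to distance one from the solution. For one-stage problems of this class, every computable run has some computable rate. The results concern the last iterate, and do not affect known guarantees for lower bounds or best iterates.
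\end{abstract}

\maketitle

\section{Introduction}

Multistage stochastic convex programs are commonly solved by Stochastic Dual Dynamic Programming (SDDP) \cite{pereira}, which approximates the cost-to-go functions by cutting planes in the spirit of Kelley's method \cite{kelley}. Guigues and Monteiro \cite{gm} proposed to linearize the nonlinear costs and constraints as well, so that only linear programs have to be solved. Their method is called DCuP for deterministic problems and StoDCuP for stochastic problems. Its decisions need not be feasible. Theorems 2.6, 3.9, and 4.3 in \cite{gm} show, for DCuP, StoDCuP, and Inexact StoDCuP, that the constraint violations of the decisions of iteration $k$ vanish as $k\to\infty$. Theorem 2.6 also shows that the cost of these decisions tends to the optimal value. No rate is given. Two lines of work suggest that one could be found:
\begin{itemize}
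\item[(i)] The complexity of SDDP and its variants is polynomial in the inverse accuracy when the state dimension is fixed. The index of the first good iteration is bounded in \cite{lan}, \cite{zhangsun}, and the expected number of bad iterations in \cite{leclere}. Dimension-free bounds for modified methods are given in \cite{barros}, \cite{bglm}. The usual packing argument also applies to DCuP. If the subgradients of a constraint have norm at most $G$, a trial point that violates it by more than $\varepsilon$ is at distance more than $\varepsilon/(2G)$ from all earlier ones. In state dimension $n$ there are therefore $O(\varepsilon^{-2n})$ such iterations.
\item[(ii)] On semialgebraic problems, many methods converge at a polynomial rate that depends on the instance. Examples are the proximal point method \cite{attouch} and cyclic projections \cite{borwein}.
\end{itemize}

The bounds in (i) say how many iterations are bad, and leave open when they occur. In this paper, we prove that for DCuP they can occur uncomputably late.
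\begin{itemize}
\item There is a single problem with eight variables, rational data, strictly feasible convex quadratic constraints, and a second-order cone representable cost on which the violations have no computable rate (Theorem \ref{thm:main}). If the $a$-th Turing machine halts after $h$ steps, then a violation of $16^{-a-1}$ occurs after iteration $h$. A penalized version gives a two-stage stochastic program on which the cost errors of multicut SDDP have no computable rate (Theorem \ref{thm:multicut}).
\item With seven variables and a strongly convex quadratic cost, the distance to the solution and the cost error can exceed any given computable rate infinitely often. No algorithm can compute from the data an index beyond which the iterates stay within $1/2$ of the solution (Theorem \ref{thm:strong}). This effect is due to the linearization of the stage problems (Remark \ref{rem:ddp}).
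\item On one-stage strictly feasible problems with rational data, convex quadratic constraints, and a strongly convex quadratic cost, every computable run has some computable rate (Theorem \ref{thm:upper}). In this class, the instance must therefore depend on the rate to be exceeded.
\end{itemize}
In our examples the starting point is part of the construction, the arithmetic is exact, and the number of constraints is finite but large. Every decision is the unique solution of its subproblem, so that no rule for breaking ties changes the outcome. The DCuP examples work with two stages and also with one. In the latter case DCuP is Kelley's method with every constraint linearized at every iteration.

Known lower bounds for Kelley's method \cite[Section 3.3.2]{nesterov} and for SDDP \cite{zhangsun} are exponential in the dimension and concern the first good iteration. Obstructions to effective convergence are known for fixed point iterations \cite{neumann} and block coordinate methods \cite{boche}, with general computable functions as data. Such functions can store an enumeration of the halting set, as in Specker's construction \cite{specker}. We use Specker's idea too, but our data are finitely many rational numbers, and the enumeration has to be performed by the method itself. That an optimization method can be made to compute is known for the simplex method \cite{disser}, \cite{fearnley} and for online gradient descent \cite{crw}, where it yields NP- and PSPACE-hardness. We also rely on the classical simulation of machines by piecewise affine maps \cite{koiran}, \cite{siegelmann}, and on the view of cutting planes as Newton steps \cite{cheney}. The new ingredient is the realization of these maps by the cuts of convex quadratic constraints, for infinitely many iterations (Theorem \ref{thm:sim}). We are not aware of an earlier semialgebraic convex problem on which a cutting plane method with uniquely determined iterates has no computable rate.

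The paper is organized as follows. Section \ref{sec:dcup} specializes DCuP to our problems and recalls counter programs. Section \ref{sec:sim} shows how the cuts execute a program. Section \ref{sec:main} constructs the instance with no computable rate, and Section \ref{sec:strong} treats strongly convex quadratic costs.

Our notation and terminology are as follows:
\begin{itemize}
\item $\ell_f(\cdot;x)$ is the linearization at $x$ of a differentiable convex function $f$, and $\ones$ is a vector of ones.
\item A \emph{computable rate} is a nonincreasing sequence $(r_k)$ of positive rational numbers that tends to zero and such that some algorithm computes $r_k$ from $k$. The reciprocal of the inverse Ackermann function is an example.
\item Turing machines are numbered $a=0,1,\ldots$ in a standard way, and $h_a\in\mathbb{N}\cup\{\infty\}$ is the running time of machine $a$ on the empty tape. It is undecidable whether $h_a<\infty$.
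\end{itemize}

\section{The DCuP algorithm and counter programs}\label{sec:dcup}

\subsection{Problem formulation and assumptions}

Our DCuP examples have the form
\begin{equation}\label{pb}
\left\{
\begin{array}{l}
\displaystyle\min_{x,u}\; f(x,u):=-\ones^\top x+\varphi(x,u)\\
x\in[-1,1]^6,\quad \gamma(x)\le 0,\ \gamma\in\mathcal{G}_1,\\
u\in U,\quad \gamma(u)\le 0,\ \gamma\in\mathcal{G}_2,
\end{array}
\right.
\end{equation}
where $U=[0,1]$ or $U=[0,1]^2$. They satisfy the following assumption.\\

{\bf Assumption (A):}
\begin{itemize}
\item[1)] $\mathcal{G}_1$ and $\mathcal{G}_2$ are finite families of convex quadratic functions with rational coefficients, all negative at some interior point of $[-1,1]^6\times U$.
\item[2)] $\varphi$ is closed, convex, and nonnegative. On a neighborhood of $[-1,1]^6\times U$ it is a rational function with rational coefficients, and $\|\nabla_x\varphi\|_\infty\le 2/5$ on $[-1,1]^6\times U$.\\
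\end{itemize}

In the \emph{two-stage form} of \eqref{pb}, the first stage has decision $x$ and cost $-\ones^\top x$, and the second has decision $u$ and cost $\varphi$. In the \emph{one-stage form}, the decision is $(x,u)$. The feasible set of $u$ does not depend on $x$, so both forms satisfy Assumptions (H1) and (H1)-Sto of \cite{gm}. To give the two stages the same size, one may add coordinates fixed at zero and constraints $-1\le0$.

\subsection{Forward DCuP}

We take the linearizations at a starting point as initial models. On the two-stage form, the method of \cite{gm} reads as follows.\\
\rule{\linewidth}{1pt}
\par{\bf DCuP for problem \eqref{pb}.}\\
\rule{\linewidth}{1pt}
\par{\bf Step 0. Initialization.} Take a rational point $(x^0,u^0)\in[-1,1]^6\times U$. Let $\varphi^0$ and $\gamma^0$ be the linearizations of $\varphi$ and of each constraint function $\gamma$ at this point. Set $\mathcal{Q}_2^0\equiv0$ and $k=1$.
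\par{\bf Step 1. Forward pass.} Let
\[
X^{k-1}=\{x\in[-1,1]^6:\gamma^{k-1}(x)\le0,\ \gamma\in\mathcal{G}_1\},\qquad
U^{k-1}=\{u\in U:\gamma^{k-1}(u)\le0,\ \gamma\in\mathcal{G}_2\}.
\]
\begin{itemize}
\item[a)] Let $x^k$ minimize $-\ones^\top x+\mathcal{Q}_2^{k-1}(x)$ on $X^{k-1}$.
\item[b)] Let $u^k$ minimize $\varphi^{k-1}(x^k,\cdot)$ on $U^{k-1}$.
\item[c)] Let $\varphi^k$ be the maximum of $\varphi^{k-1}$ and the linearization of $\varphi$ at $(x^k,u^k)$. Update each $\gamma^{k-1}$ to $\gamma^k$ in the same way.
\item[d)] Let $\mathcal{Q}_2^k$ be the maximum of $\mathcal{Q}_2^{k-1}$ and a supporting affine function at $x^k$ of
\[
\underline{\mathcal{Q}}_2^{k-1}(x)=\min_{u\in U^{k-1}}\varphi^{k-1}(x,u),\qquad x\in\R^6 .
\]
\end{itemize}
\par{\bf Step 2.} Increase $k$ by one and return to Step 1.\\
\rule{\linewidth}{1pt}

In the one-stage form, $(x^k,u^k)$ minimizes $-\ones^\top x+\varphi^{k-1}(x,u)$ on $X^{k-1}\times U^{k-1}$, and d) is omitted. We say that DCuP has a \emph{unique trajectory} if all runs, in both forms, produce the same sequence $(x^k,u^k)$. This sequence is then rational and computable, since it can be obtained by solving linear programs with rational data. The next lemma separates $x$ from $u$.

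\begin{lemma}\label{lm:decouple}
Let Assumption (A) hold, and suppose that $\hat x\in X^{k-1}$ satisfies
\begin{equation}\label{sharp}
\ones^\top(\hat x-x)\ge\tfrac34\|\hat x-x\|_1\qquad\forall x\in X^{k-1}.
\end{equation}
Then, in both forms, $x^k=\hat x$ and the possible values of $u^k$ are the minimizers of $\varphi^{k-1}(\hat x,\cdot)$ on $U^{k-1}$.
\end{lemma}

\begin{proof}
By (A)-2), every function $\varphi^j(\cdot,u)$ is $2/5$-Lipschitz continuous on $\R^6$ for the norm $\|\cdot\|_1$. The same then holds for $\underline{\mathcal{Q}}_2^j$, for its supporting affine functions, and for $\mathcal{Q}_2^{k-1}$. By \eqref{sharp}, $\hat x$ is the only minimizer of $-\ones^\top x+\psi(x)$ on $X^{k-1}$ whenever $\psi$ has this Lipschitz constant. Take $\psi=\mathcal{Q}_2^{k-1}$ in the two-stage form, and $\psi=\varphi^{k-1}(\cdot,u)$ for each $u$ in the one-stage form.
\end{proof}

\begin{rem}\label{rem:sto}
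When the noise has a single realization, StoDCuP coincides with DCuP. Appending stages with zero cost, zero initial models, and any finitely supported independent noise does not change the decisions. Exact solutions are also admissible in Inexact StoDCuP, whatever the tolerances. Our examples therefore apply to all three convergence theorems of \cite{gm}.
\end{rem}

\subsection{Counter programs}

A \emph{program} has counters $c_1,\ldots,c_m\in\mathbb{N}$ and lines $1,\ldots,L$, with $L\ge2$. Line $1$ is ``print $c_m$ and go to line $\nu$''. Every other line has one of the forms
\begin{itemize}
\item ``add one to $c_l$ and go to line $\nu$'';
\item ``if $c_l=0$, go to line $\nu$; otherwise subtract one from $c_l$ and go to line $\nu'$\,''.
\end{itemize}
At time $0$ the program is at line $2$ and all counters are zero. It executes one line per unit of time, forever. Its \emph{configuration} $(\lambda,c)$ consists of the current line and counters. At time $k$ all counters are at most $k$. We call $k$ a \emph{print time} if the current line at time $k$ is $1$.

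\begin{lemma}[Minsky]\label{lm:minsky}
From an index of a partial computable function $\chi:\mathbb{N}\to\mathbb{N}$, one can compute:
\begin{itemize}
\item[(a)] a program with $m=3$ that prints $\chi(0),\chi(1),\ldots$, up to the first undefined value, and nothing else;
\item[(b)] a program with $m=2$ that prints equally many times, at times $K_0<K_1<\cdots$ satisfying $K_i\ge\chi(i)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two effective constructions from \cite[Chapters 11 and 14]{minsky}. First, programs with sufficiently many counters compute every partial computable function. Second, any set of counters with contents $c_1,c_2,\ldots$ can be replaced by two counters holding $2^{c_1}3^{c_2}\cdots$ and $0$, each instruction being replaced by a nonempty block of instructions. Write a loop over $i$ that empties an output counter, computes $\chi(i)$, moves it to the output counter one unit at a time, and visits line $1$. Apply the second construction to all counters except the output counter for (a), and to all counters for (b).
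\end{proof}

\section{Executing a program with quadratic constraints}\label{sec:sim}

\subsection{The constraints}

Suppose that we maximize $\ones^\top y$ subject to constraints $y_i+q_{bi}(y)\le0$, where the $q_{bi}$ are positive semidefinite quadratic forms. The solution is $y=0$, and near it the newest cuts give
\[
y_i^{k+1}\approx\min_b q_{bi}(y^k).
\]
The size of $y^k$ thus decreases quadratically, while its direction follows a nonlinear recursion. We store the configuration of a program in this direction. The minimum over $b$ will select the instruction. The large terms needed for this selection and for convexity will cancel in differences of coordinates.

Fix a program. A vector $\zeta=(\zeta_0,\ldots,\zeta_m)$ is an \emph{$\eta$-code} of configuration $(\lambda,c)$ if
\begin{equation}\label{code}
|2^{c_l}\zeta_l-1|\le\eta,\ \ l=1,\ldots,m,\qquad\text{and}\qquad
\left\{\begin{array}{ll}
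|\zeta_0-\lambda|\le\eta&\text{if }\lambda\ge2,\\
|2^{c_m}\zeta_0-1|\le\eta&\text{if }\lambda=1.
\end{array}\right.
\end{equation}
The \emph{type} of $(\lambda,c)$ is the vector $b\in\mathcal{B}:=\{1,\ldots,L\}\times\{\frac12,1\}^m$ with $b_0=\lambda$ and with $b_l=1$ exactly when $c_l=0$. The type determines the next line $\nu$ and the change $\delta_l\in\{-1,0,1\}$ of each counter. Define an affine map $F_b=(F_{b0},\ldots,F_{bm})$ by
\[
F_{bl}(\zeta)=2^{-\delta_l}\zeta_l,\ \ l=1,\ldots,m,\qquad
F_{b0}(\zeta)=\left\{\begin{array}{ll}\nu&\text{if }\nu\ge2,\\ F_{bm}(\zeta)&\text{if }\nu=1.\end{array}\right.
\]
It sends an $\eta$-code of a configuration of type $b$ to an $\eta$-code of the next configuration. We also put $F_{b,m+1}\equiv0$.

Let $N=m+3$. For $y=(y_0,\ldots,y_{m+2})\in\R^N$, define
\[
\tau=\tau(y)=y_{m+2},\qquad z=z(y)=(y_0-y_{m+1},\ldots,y_m-y_{m+1}),
\]
with the coordinates of $z$ numbered from $0$. For $b\in\mathcal{B}$, let
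\begin{equation}\label{forms}
q_{bi}(y)=10L\left(\tau^2+\|z-\tau b\|_2^2\right)+\tau^2F_{bi}(z/\tau),\quad i=0,\ldots,m+1,\qquad q_{b,m+2}(y)=\tau^2.
\end{equation}
Since $F_{bi}$ is affine, these expressions define quadratic forms on $\R^N$. Let $\mathcal{G}$ be the family of functions
\[
\gamma_{bi}(y)=y_i+q_{bi}(y),\qquad b\in\mathcal{B},\ i=0,\ldots,m+2.
\]

\begin{lemma}\label{lm:forms}
The forms \eqref{forms} have the following properties:
\begin{itemize}
\item[(a)] $q_{bi}(y)\ge\tau^2$ for all $y$. The functions in $\mathcal{G}$ are convex, vanish at $0$, and are negative at $-\epsilon\ones$ for small $\epsilon>0$. If they are all nonpositive at $y$, then $y\le0$.
\item[(b)] If $\tau>0$ and $z/\tau$ is a $\frac1{100}$-code of a configuration of type $b$, then $q_{b'i}(y)\ge q_{bi}(y)+\tau^2$ for all $b'\ne b$ and $i\le m+1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The term $\tau^2F_{bi}(z/\tau)$ is either a nonnegative multiple of $\tau^2$ or equal to $\rho\tau z_l$ with $0<\rho\le2$. In the second case,
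\[
\rho\tau z_l\ge\rho\tau(z_l-\tau b_l)\ge-\tau^2-(z_l-\tau b_l)^2.
\]
Hence $q_{bi}\ge\tau^2$. A nonnegative quadratic form is convex, and the other claims follow.

(b) Put $\zeta=z/\tau$. If $b'_0\ne b_0$, then $(\zeta_0-b_0')^2-(\zeta_0-b_0)^2\ge0.98$, because either $|\zeta_0-b_0|\le0.01$, or $b_0=1$ and $\zeta_0\le1.01$. Now let $l\ge1$. We have $\zeta_l\ge0.99$ if $b_l=1$, and $\zeta_l\le0.505$ if $b_l=\frac12$. So if $b_l'\ne b_l$, then
\[
(\zeta_l-b_l')^2-(\zeta_l-b_l)^2=|\zeta_l-\tfrac34|\ge\tfrac15.
\]
It follows that $\|\zeta-b'\|_2^2-\|\zeta-b\|_2^2\ge\frac15$. Both $F_{bi}(\zeta)$ and $F_{b'i}(\zeta)$ lie in $[0,L+1]$, so $q_{b'i}(y)-q_{bi}(y)\ge(2L-L-1)\tau^2\ge\tau^2$.
\end{proof}

\subsection{Analysis of the iterates}

Each $q_{bi}$ depends on $y$ only through $(\tau,z)$. By homogeneity, we can compute from the program an integer $\Lambda\ge10L$ such that, for all $b$ and $i$,
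\begin{equation}\label{Lambda}
q_{bi}(y)\le\Lambda\tau^2\ \text{ and }\ \|\nabla q_{bi}(y)\|_1\le\Lambda\tau\qquad\text{whenever }\tau>0\text{ and }z/\tau\in[0,L+1]^{m+1}.
\end{equation}
This box contains all $\frac1{100}$-codes. The starting point $y^0$ is defined by
\[
\tau(y^0)=\tau_0:=\frac{10^{-10}}{N\Lambda^2},\qquad y^0_{m+1}=0,\qquad z(y^0)=\tau_0(2,1,\ldots,1).
\]

\begin{thm}[Simulation]\label{thm:sim}
There are points $y^1,y^2,\ldots$ such that, with $\tau_k=\tau(y^k)$ and $\gamma^k=\max_{0\le j\le k}\ell_\gamma(\cdot;y^j)$, the following hold for all $k\ge0$:
\begin{itemize}
\item[(a)] $\tau_{k+1}=\tau_k^2/(1+2\tau_k)$, all coordinates of $y^{k+1}$ are positive, and $\|y^{k+1}\|_1\le\tau_k$;
\item[(b)] $\zeta^k:=z(y^k)/\tau_k$ is a $\frac1{100}$-code of the configuration of the program at time $k$;
\item[(c)] $\gamma^k(y^{k+1})\le0$ for all $\gamma\in\mathcal{G}$, and
\begin{equation}\label{sharppen}
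\ones^\top(y^{k+1}-y)+2\sum_{\gamma\in\mathcal{G}}\max(0,\gamma^k(y))\ge\tfrac34\|y^{k+1}-y\|_1\qquad\forall y\in\R^N.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
The recursion in (a) defines numbers $\tau_k\le4^{-k}\tau_0$. Therefore
\[
\eta_k:=\sum_{j<k}2^{j+1}\cdot5\Lambda^2\tau_j\le20\Lambda^2\tau_0<\tfrac1{100}.
\]
We construct the points by induction and show that $\zeta^k$ is an $\eta_k$-code. This is true for $k=0$. Suppose that $y^0,\ldots,y^k$ have been constructed, so that \eqref{Lambda} applies to each of them. By Euler's identity, the cut of $\gamma_{bi}$ at $y^j$ is the inequality
\begin{equation}\label{cut}
y_i+\langle\nabla q_{bi}(y^j),y\rangle\le q_{bi}(y^j).
\end{equation}

\emph{The next point.} Let $b$ be the type of the configuration at time $k$. Let $\bar q\in\R^N$ have entries $q_{bi}(y^k)$, and let $A$ be the matrix with rows $\nabla q_{bi}(y^k)^\top$. These rows have $\ell_1$-norm at most $\Lambda\tau_k<\frac12$, so we can define
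\[
y^{k+1}=(I+A)^{-1}\bar q.
\]
The last row gives the recursion for $\tau_{k+1}$. By \eqref{Lambda},
\begin{equation}\label{newton}
\|y^{k+1}\|_\infty\le2\Lambda\tau_k^2,\qquad\|y^{k+1}-\bar q\|_\infty\le2\Lambda^2\tau_k^3.
\end{equation}
Since $\bar q_i\ge\tau_k^2$, $2\Lambda^2\tau_k<1$, and $2N\Lambda\tau_k\le1$, we obtain (a).

\emph{Feasibility.} The cuts of type $b$ at $y^k$ hold with equality at $y^{k+1}$. This also covers $i=m+2$ for the other types. For $b'\ne b$ and $i\le m+1$, relation \eqref{newton} and Lemma \ref{lm:forms}-(b) give
\[
y_i^{k+1}+\langle\nabla q_{b'i}(y^k),y^{k+1}\rangle\le\bar q_i+4\Lambda^2\tau_k^3<\bar q_i+\tau_k^2\le q_{b'i}(y^k).
\]
For a cut of any type computed at $y^j$ with $j<k$, the left side of \eqref{cut} at $y^{k+1}$ is at most
\[
(1+\Lambda\tau_j)\,2\Lambda\tau_k^2\le4\Lambda\tau_j^4<\tau_j^2,
\]
while the right side is at least $\tau_j^2$. Hence $\gamma^k(y^{k+1})\le0$ for all $\gamma\in\mathcal{G}$.

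\emph{Inequality \eqref{sharppen}.} Put $d=y^{k+1}-y$. Then $\gamma_{bi}^k(y)\ge\ell_{\gamma_{bi}}(y;y^k)=-d_i-(Ad)_i$, and consequently
\[
\sum_i\max(0,-d_i)\le\|Ad\|_1+\sum_{\gamma\in\mathcal{G}}\max(0,\gamma^k(y)).
\]
Now use $\|Ad\|_1\le N\Lambda\tau_k\|d\|_1\le\frac18\|d\|_1$ and $\ones^\top d=\|d\|_1-2\sum_i\max(0,-d_i)$.

\emph{The code.} For $i\le m$, definition \eqref{forms} gives $\bar q_i-\bar q_{m+1}=\tau_k^2F_{bi}(\zeta^k)$. By \eqref{newton},
\[
\zeta_i^{k+1}=(1+2\tau_k)\left(F_{bi}(\zeta^k)+\epsilon_i\right)\quad\text{with}\quad|\epsilon_i|\le4\Lambda^2\tau_k.
\]
Since $0\le F_{bi}(\zeta^k)\le\Lambda$ and $\Lambda\ge20$, we get $\|\zeta^{k+1}-F_b(\zeta^k)\|_\infty\le5\Lambda^2\tau_k$. The vector $F_b(\zeta^k)$ is an $\eta_k$-code of the configuration at time $k+1$, whose counters are at most $k+1$. Replacing it by $\zeta^{k+1}$ increases each error in \eqref{code} by at most $2^{k+1}\cdot5\Lambda^2\tau_k$. Thus $\zeta^{k+1}$ is an $\eta_{k+1}$-code of that configuration.
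\end{proof}

The second stage will read the output of the program from $s_k:=\zeta_0^k$. By (b), we have $0<s_k\le\Lambda$ and
\begin{equation}\label{signal}
\left\{\begin{array}{ll}
s_k\ge1.99&\text{if $k$ is not a print time},\\
0.99\cdot2^{-c}\le s_k\le1.01\cdot2^{-c}&\text{if the number $c$ is printed at time $k$}.
\end{array}\right.
\end{equation}

\section{An instance with no computable rate}\label{sec:main}

\subsection{Problem formulation}

Consider the following sequence of integers, produced in rounds $i=1,2,\ldots$:
\begin{equation}\label{schedule}
\text{in round $i$, list $i$ twice, and then list once each $a$ such that $\max(a+1,h_a)=i$.}
\end{equation}
Round $i$ only requires running the machines $a<i$ for $i$ steps, so the sequence is computable. Fix a program with $m=3$ that prints it, using Lemma \ref{lm:minsky}-(a). Then $N=6$. With $x=y$ and $\mathcal{G}_1=\mathcal{G}$, our instance is
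\begin{equation}\label{pb1}
\left\{
\begin{array}{l}
\displaystyle\min_{y,u}\;-\ones^\top y+\frac{4z_0(y)^2}{100+u_1}+\frac{3\tau(y)^2}{100-u_2}\\[2mm]
y\in[-1,1]^6,\quad\gamma(y)\le0,\ \gamma\in\mathcal{G},\\
u\in[0,1]^2,\quad u_1^2-u_2\le0.
\end{array}
\right.
\end{equation}
The starting point is $y^0$ together with $u^0=(1,1)$.

Here $\varphi$ is the sum of two quadratic-over-linear functions, with their usual closed convex extensions, and is second-order cone representable. Its partial derivatives in $y$ are at most $0.16$ in absolute value on the box. With Lemma \ref{lm:forms}-(a), this shows that Assumption (A) holds. The optimal value is $0$, and $y=0$ in every solution. We study the violation
\[
\Delta_k=\max\left(0,(u_1^k)^2-u_2^k\right),
\]
which tends to zero by \cite[Theorem 2.6]{gm}.

\subsection{Convergence analysis}

Theorem \ref{thm:sim}-(a),(c) and Lemma \ref{lm:decouple} show by induction that the first-stage decisions of DCuP are the points $y^k$. The next lemma describes the second-stage decisions. Let $D_k=\{0,u_1^0,\ldots,u_1^k\}$, which contains $0$ and $1$.

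\begin{lemma}\label{lm:bisect}
For every $k\ge0$, there is a number $\theta_k$ with the following properties:
\begin{itemize}
\item[(a)] If $k$ is not a print time, then $\theta_k>1$. If $c$ is printed at time $k$, then $\frac12\,4^{-c}<\theta_k<4^{-c}$.
\item[(b)] If $\theta_k>1$, then $u^{k+1}=(1,1)$.
\item[(c)] If $d<\theta_k<d'$ for consecutive elements $d,d'$ of $D_k$, then $u^{k+1}=\left(\frac{d+d'}2,dd'\right)$ and $\Delta_{k+1}=\left(\frac{d'-d}2\right)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\alpha_j=s_j\tau_j/(100+u_1^j)$ and $\beta_j=\tau_j/(100-u_2^j)$, so that $0<\alpha_j\le\Lambda\tau_j/100$ and $\tau_j/100\le\beta_j\le\tau_j/99$. The linearization of $\varphi$ at $(y^j,u^j)$, evaluated at $(y^{k+1},u)$, is
\[
\ell_j(u)=(8\alpha_js_{k+1}+6\beta_j)\tau_{k+1}-4\alpha_j^2(100+u_1)-3\beta_j^2(100-u_2).
\]
For $u\in[0,1]^2$ and $j<k$, using $\tau_{k+1}\le\tau_k^2$, we find
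\[
\ell_k(u)\ge-\Lambda^2\tau_k^2,\qquad\ell_j(u)\le\Lambda^2\tau_k^2-\tau_j^2/40.
\]
Since $\tau_k\le\tau_0\tau_j$, we have $2\Lambda^2\tau_k^2<\tau_j^2/40$. Hence $\varphi^k(y^{k+1},\cdot)=\ell_k$ on $[0,1]^2$. It follows that $u^{k+1}$ minimizes $u_2-2\theta_ku_1$ on $U^k$, where
\[
\theta_k=\frac{2\alpha_k^2}{3\beta_k^2}=\frac23\,s_k^2\left(\frac{100-u_2^k}{100+u_1^k}\right)^2.
\]
The last factor lies in $[0.96,1]$. By \eqref{signal}, $\theta_k>2$ if $k$ is not a print time, and $0.62\le4^c\theta_k\le0.69$ if $c$ is printed. This proves (a).

The lower boundary of $U^k$ is the graph of $u_1\mapsto\max_{d\in D_k}(2du_1-d^2)$, where $d=0$ accounts for the bound $u_2\ge0$. This function has slope $2d$ on the set of points whose nearest element of $D_k$ is $d$. After subtracting $2\theta_ku_1$, it is strictly decreasing in case (b). In case (c), it strictly decreases up to $(d+d')/2$ and strictly increases afterwards. The formulas follow.
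\end{proof}

We can now prove the main result.

\begin{thm}[No computable rate]\label{thm:main}
On problem \eqref{pb1}, started at $(y^0,u^0)$, DCuP has a unique trajectory, and:
\begin{itemize}
\item[(i)] if Turing machine $a$ halts, then $\Delta_k=16^{-a-1}$ for some $k>h_a$;
\item[(ii)] $\displaystyle\varlimsup_{k\to+\infty}\Delta_k/r_k=+\infty$ for every computable rate $(r_k)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) By Lemma \ref{lm:bisect}-(a),(b), a time that is not a print time determines the next decision and adds no point to the set $D_k$. Let $J_a$ be the open interval $(\frac12\,4^{-a},4^{-a})$. These intervals are disjoint and contain no power of $2$. We show by induction that, once the prints of round $i$ have taken effect, the set consists of
\begin{equation}\label{points}
0,\qquad 2^{-j}\ \ (0\le j\le2i),\qquad\text{the midpoints of the $J_a$ with $\max(a+1,h_a)\le i$}.
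\end{equation}
For $i=0$, this is $D_0=\{0,1\}$.

At the start of round $i$, the smallest positive element is $4^{-(i-1)}$. The two prints of $i$ give $0<\theta_k<4^{-i}$. By Lemma \ref{lm:bisect}-(c), they add first $\frac12\,4^{-(i-1)}$ and then $4^{-i}$. Next, suppose that $a$ with $\max(a+1,h_a)=i$ is printed at time $k$. Since $a<i$, both endpoints of $J_a$ belong to $D_k$. No point of $J_a$ has been added before, and $\theta_k\in J_a$. Lemma \ref{lm:bisect}-(c) shows that the midpoint of $J_a$ is added and that
\[
\Delta_{k+1}=\left(\tfrac14\,4^{-a}\right)^2=16^{-a-1}.
\]
This proves \eqref{points}. Every decision was given by Lemma \ref{lm:bisect}-(b) or (c), so the trajectory is unique. At least $2i$ prints precede the print of $a$ just considered. Hence $k+1>i\ge h_a$, which proves (i).

(ii) Otherwise there are a computable rate $(r_k)$ and an integer $C$ such that $\Delta_k\le Cr_k$ for all $k$. Given $a$, compute an index $k(a)$ with $Cr_{k(a)}<16^{-a-1}$. Since $(r_k)$ is nonincreasing, (i) shows that machine $a$ either halts within $k(a)$ steps or never halts. This decides the halting problem, a contradiction.
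\end{proof}

The violation is a Lipschitz continuous function on $[0,1]^2$ that vanishes on the feasible set. Statement (ii) therefore also holds for the distance from $(y^k,u^k)$ to the set of optimal solutions. Meanwhile the first-stage decisions converge doubly exponentially fast, since $\|y^{k+1}\|_1\le\tau_0^{2^k}$.

\subsection{Other variants}

The construction also applies to multicut SDDP, whose decisions are feasible. For two stages, this is the multicut L-shaped method \cite{birge}. It keeps one polyhedral model for the recourse cost of each realization, and adds a supporting affine function to each model at each trial point.

Let $\gamma_1,\ldots,\gamma_{M-1}$ be the quadratic constraint functions of \eqref{pb1}, including $u_1^2-u_2$. Consider the two-stage stochastic program with first-stage decision $(y,u)\in[-1,1]^6\times[0,1]^2$, first-stage cost $-\ones^\top y$, and $M$ equally likely recourse costs
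\begin{equation}\label{recourse}
\mathfrak{Q}_j=2M\max(0,\gamma_j),\quad j<M,\qquad\mathfrak{Q}_M=M\varphi.
\end{equation}
We regard these as functions on $\R^8$. The initial models are $2M\max(0,\gamma_j^0)$ and $M\varphi^0$.

\begin{thm}\label{thm:multicut}
With these initial models, every run of multicut SDDP on \eqref{recourse} produces the trajectory of Theorem \ref{thm:main}. The difference between the expected cost of its $k$-th decision and the optimal value is not $O(r_k)$ for any computable rate $(r_k)$.
\end{thm}

\begin{proof}
Suppose that the models after iteration $k$ are $2M\max(0,\gamma_j^k)$ and $M\varphi^k$. The next decision minimizes
\[
-\ones^\top y+\varphi^k(y,u)+2\sum_{j<M}\max(0,\gamma_j^k(y,u))
\]
on the box. For each $u$, relation \eqref{sharppen} and (A)-2) show that the only best $y$ is $y^{k+1}$. If $u$ violates the model of $u_1^2-u_2\le0$ by $\delta>0$, then we can increase $u_2$ by $\delta$ without leaving the box. This saves $2\delta$ in penalty and costs $3\beta_k^2\delta<2\delta$. Hence the minimizer has $u\in U^k$, and it equals $(y^{k+1},u^{k+1})$.

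All functions in $\mathcal{G}$ are positive at $y^{k+1}$, because its coordinates are positive. Their new cuts are therefore $2M$ times their linearizations. The same holds for $u_1^2-u_2$ unless $u^{k+1}=(1,1)=u^0$. In that case every possible new cut lies below the initial model, and DCuP leaves this model unchanged too. This completes the induction.

By Lemma \ref{lm:forms}-(a), the expected cost is at least $\sum_i(2\max(0,y_i)-y_i)\ge0$. It vanishes at the origin, so the optimal value is $0$. At iteration $k$ it is at least $2\Delta_k-\tau_{k-1}$. A bound $O(r_k)$ would give $\Delta_k=O(r_k+\tau_{k-1})$, contrary to Theorem \ref{thm:main}-(ii).
\end{proof}

\section{Strongly convex quadratic costs}\label{sec:strong}

\subsection{Problem formulation}

Take a program with $m=2$, so that $N=5$. Let $x=(y,w)\in\R^6$ and $\sigma(y)=\frac32\tau(y)-z_0(y)$. We consider
\begin{equation}\label{pb2}
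\left\{
\begin{array}{l}
\displaystyle\min_{x,u}\;f(x,u)=-\ones^\top x+\tfrac1{40}\left(\|x\|_2^2+(u-\sigma(y))^2\right)\\[1mm]
x\in[-1,1]^6,\quad w+w^2\le0,\quad\gamma(y)\le0,\ \gamma\in\mathcal{G},\\
u\in[0,1],
\end{array}
\right.
\end{equation}
started at $x^0=(y^0,\frac1{100})$ and $u^0=0$. On the box, $|u-\sigma(y)|\le\frac92$, so $\|\nabla_x\varphi\|_\infty\le15.5/40$ and Assumption (A) holds. The cost is strongly convex and is the same for all programs. Feasible points have $x\le0$. Hence the only solution is $(x,u)=0$, with value $0$.

Let $w_0=\frac1{100}$ and $w_{k+1}=w_k^2/(1+2w_k)$. The cut of $w+w^2\le0$ at $w_k$ is $w\le w_{k+1}$, and $(w_k)$ is decreasing. Theorem \ref{thm:sim} and Lemma \ref{lm:decouple} therefore give $x^k=(y^k,w_k)$ for all $k$.

Put $\sigma_k=\sigma(y^k)=(\frac32-s_k)\tau_k$. By \eqref{signal}, $\sigma_k>0$ at print times and $\sigma_k<0$ at all other times. We have $w_k^2/2\le w_{k+1}\le w_k^2$ and $\Lambda\tau_k\le(\Lambda\tau_0)^{2^k}\le200^{-4\cdot2^k}$. Together with Theorem \ref{thm:sim}-(a) and the definition of $y^0$, these give
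\begin{equation}\label{scales}
2\cdot200^{-2^k}\le w_k\le100^{-2^k},\qquad|\sigma_k|\le w_k^4,\qquad\|y^k\|_1\le w_k^2.
\end{equation}

\subsection{Convergence analysis}

A cut for the cost computed at $u=0$ is almost constant in $u$, and the program controls the sign of its slope. The next lemma shows that a single change of sign moves $u$ by an amount that does not shrink while the program waits. Let $E(K)=2^{K+5}$.

\begin{lemma}\label{lm:jump}
Suppose that the print times $K_0<K_1<\cdots$, finite or infinite in number, satisfy $K_{i+1}>E(K_i)$. Then DCuP has a unique trajectory on \eqref{pb2}, and:
\begin{itemize}
\item[(a)] if there is no print time, then $u^k=0$ for all $k$; otherwise $u^k=0$ for $k\le K_0$, and $u^{K_0+1}=1$;
\item[(b)] $u^{K_{i+1}+1}\ge\frac12w_{E(K_i)}$ whenever $K_{i+1}$ exists.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p_j=u^j-\sigma_j$, so that $|p_j|\le2$. The decision $u^{k+1}$ minimizes on $[0,1]$ the function $\max_{j\le k}\ell_j$, where
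\[
\ell_j(u)=2p_ju-p_j^2-\omega_j,\qquad\omega_j=\|x^j\|_2^2-2\langle x^j,x^{k+1}\rangle+2p_j\sigma_{k+1}.
\]
We omit the dependence of $\ell_j$ and $\omega_j$ on $k$. By \eqref{scales} and $w_{k+1}\le w_j^2\le w_j/100$,
\begin{equation}\label{omega}
0.9\,w_j^2\le\omega_j\le1.1\,w_j^2.
\end{equation}
Call $j$ \emph{quiet} if $u^j=0$. For such $j$ we have $|p_j|\le w_j^4$, and thus
\begin{equation}\label{quiet}
-1.2\,w_j^2\le\ell_j(u)\le-0.8\,w_j^2\qquad\forall u\in[0,1].
\end{equation}
The slope $2p_j$ is positive if $j$ is not a print time, and negative if $j$ is a quiet print time. As long as all past print times are quiet, no slope vanishes, and the minimizer is unique. We establish three facts.

\emph{Fact 1: if $k$ is quiet and is not a print time, then $u^{k+1}=0$.} For $j<k$, we have
\[
\ell_j(0)\le-0.9\,w_j^2<-1.2\,w_k^2\le\ell_k(0).
\]
The strictly increasing function $\ell_k$ is therefore active at $0$, which proves the claim.

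\emph{Fact 2: let $K$ be a quiet print time, and let $\rho\in(0,1]$ satisfy $\rho\le w_j/2$ for every $j<K$ that is not quiet. Then $u^{K+1}\ge\rho$.} Take $u\in[0,\rho]$ and $j<K$. If $j$ is quiet, then $\ell_j(u)\le-0.8\,w_j^2$. Otherwise $\ell_j(u)\le u^2-\omega_j\le-0.65\,w_j^2$. In both cases $\ell_j(u)<-1.2\,w_K^2\le\ell_K(u)$. The maximum thus equals the strictly decreasing function $\ell_K$ on $[0,\rho]$.

\emph{Fact 3: if $K$ is a print time and all print times up to $K$ are quiet, then some $k$ with $K<k\le E(K)$ is quiet.} Suppose not, and let $K<k<E(K)$. Since $u^{k+1}>0$, some $\ell_j$ with negative slope is active at $u^{k+1}$. Its index is a print time $j\le K$, so \eqref{quiet} gives $\ell_k(u^{k+1})\le-0.8\,w_K^2$. By \eqref{omega} and $w_k\le w_K/100$,
\[
0<2p_ku^{k+1}\le p_k^2-0.64\,w_K^2.
\]
Hence $p_k>0.8\,w_K$ and $u^{k+1}<p_k/2$. As $|\sigma_{k+1}|\le w_K/10\le p_k/8$, we get $p_{k+1}\le\frac23p_k$. Now $E(K)-K-2\ge14\cdot2^K+1$ and $(2/3)^{14}<1/200$, so
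\[
0.8\,w_K<p_{E(K)-1}\le2\,(2/3)^{E(K)-K-2}\le\tfrac43\,200^{-2^K}.
\]
This contradicts \eqref{scales}.

By Fact 1, all $k\le K_0$ are quiet, and all $k$ are quiet if there is no print time. Facts 3 and 1 then show by induction on $i$ that all $k$ with $E(K_i)\le k\le K_{i+1}$ are quiet. In particular every print time is quiet, and the trajectory is unique. Finally, apply Fact 2 with $K=K_0$ and $\rho=1$, and with $K=K_{i+1}$ and $\rho=\frac12w_{E(K_i)}$.
\end{proof}

\begin{thm}[Strongly convex quadratic costs]\label{thm:strong}
The following hold for problems \eqref{pb2} with the starting points above.
\begin{itemize}
\item[(i)] For every computable rate $(r_k)$, there is an instance on which DCuP has a unique trajectory and, for infinitely many $k$, both $\|(x^k,u^k)\|_\infty\ge r_k$ and $f(x^k,u^k)\ge r_k$.
\item[(ii)] From $a$ one can compute an instance on which DCuP has a unique trajectory with the following behavior. If machine $a$ never halts, then $\|(x^k,u^k)\|_\infty=w_k\le100^{-2^k}$ for all $k$. If it halts, then $u^k=1$ and $f(x^k,u^k)\ge1/50$ for some $k$.
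\end{itemize}
In particular, no algorithm computes from the data of the instances in (ii) an index beyond which all iterates are within $1/2$ of the solution.
\end{thm}

\begin{proof}
By \eqref{scales},
\begin{equation}\label{cost}
f(x^k,u^k)\ge\tfrac1{40}(u^k-\sigma_k)^2-2w_k.
\end{equation}

(i) Let $\Phi(K)$ be the least integer $j\ge E(K)+2$ such that $r_j\le w_{E(K)}^2/200$. This function is computable and does not depend on the program. We need a program with infinitely many print times satisfying $K_{i+1}\ge\Phi(K_i)$.

For an index $e$ of a partial computable function, let $K_i(e)$ be the print time numbered $i$ of the program in Lemma \ref{lm:minsky}-(b). The map $(e,i)\mapsto K_i(e)$ is partial computable. By Kleene's recursion theorem \cite[Chapter 11]{rogers}, some index $e$ defines a function $\chi$ with
\[
\chi(0)=0,\qquad\chi(i+1)=\Phi(K_i(e)).
\]
If $\chi(0),\ldots,\chi(i)$ are defined, then $K_i(e)$ exists, and so $\chi(i+1)$ is defined. Hence $\chi$ is total, and $K_{i+1}(e)\ge\chi(i+1)=\Phi(K_i(e))$.

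Use this program, and let $E=E(K_i)$ and $k=K_{i+1}+1$. Lemma \ref{lm:jump}-(b) gives $u^k\ge w_E/2\ge r_k$. Since $k\ge E+3$, we have $|\sigma_k|\le w_k\le w_E^8$. Then \eqref{cost} gives $f(x^k,u^k)\ge w_E^2/200\ge r_k$.

(ii) Let $\chi(0)=0$ if machine $a$ halts, and let $\chi$ be undefined in all other cases. The program of Lemma \ref{lm:minsky}-(b) prints once if $a$ halts, and never otherwise. Apply Lemma \ref{lm:jump}-(a), \eqref{scales}, and \eqref{cost}. An index as in the last statement would allow us to decide whether $a$ halts, by running DCuP up to that index.
\end{proof}

\begin{rem}[The role of linearization]\label{rem:ddp}
Add $\|x\|_2^2/40$ to the first-stage cost in the two-stage form of \eqref{pb2}, so that both stage costs are strongly convex. The proof of Lemma \ref{lm:decouple} still applies, because $\frac25+\frac1{20}<\frac34$. The iterates of DCuP are thus unchanged.

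Now apply deterministic SDDP, which keeps the stage costs and constraints and only approximates the cost-to-go function $\mathcal{Q}_2$. Let $\epsilon_k$ be the error of its lower bound at iteration $k$. This error is nonincreasing, and
\[
\epsilon_k\le\mathcal{Q}_2(x^k)-\mathcal{Q}_2^{k-1}(x^k)\le\tfrac45\|x^k-x^j\|_1,\qquad1\le j<k.
\]
Packing in $[-1,1]^6$ gives $\epsilon_k=O(k^{-1/6})$. Strong convexity of the first-stage subproblem gives $\|x^k\|_2^2\le40\epsilon_k$, and the exact second-stage solution satisfies $0\le u^k\le|\sigma(y^k)|$. The last iterate of SDDP therefore converges at rate $O(k^{-1/12})$, with a constant independent of the program.
\end{rem}

\subsection{A converse for one-stage problems}

In Theorem \ref{thm:strong}-(i) the instance depends on the rate, whereas in Theorem \ref{thm:main} it does not. For one stage, this difference is unavoidable.

\begin{thm}\label{thm:upper}
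Consider the one-stage problem $\min\{f(v):v\in\mathcal{X},\ g(v)\le0\}$ with rational data, where $\mathcal{X}\subset\R^n$ is a polytope, $f$ is a strongly convex quadratic function, and the components of $g$ are convex quadratic functions, all negative at some point of $\mathcal{X}$. Let $v^*$ be its solution, and let $(v^k)$ be a run of DCuP that is a computable sequence of rational points. Then there is a computable rate $(r_k)$ such that $\|v^k-v^*\|_2\le r_k$ for all $k\ge1$.
\end{thm}

\begin{proof}
There are multipliers $\mu\ge0$ such that $v^*$ minimizes $\mathcal{L}=f+\mu^\top g$ on $\mathcal{X}$ and $\mathcal{L}(v^*)=f(v^*)$. Let $H\succ0$ be half the Hessian of $\mathcal{L}$, with scalar product $\langle\cdot,\cdot\rangle_H$, and put $d^k=v^k-v^*$. Then $\mathcal{L}(v^k)\ge f(v^*)+\|d^k\|_H^2$. For $1\le j<k$, the point $v^k$ solves a relaxation that contains all cuts computed at $v^j$, so
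\[
\mathcal{L}(v^k)-\|d^k-d^j\|_H^2=\ell_f(v^k;v^j)+\sum_i\mu_i\ell_{g_i}(v^k;v^j)\le f(v^*).
\]
Hence $\|d^k\|_H\le\|d^k-d^j\|_H$, that is, $2\langle d^j,d^k\rangle_H\le\|d^j\|_H^2$.

Cover $\R^n$ by finitely many rational polyhedral cones, so narrow that any two nonzero vectors of one cone have cosine at least $3/4$ for $\langle\cdot,\cdot\rangle_H$. Assign each $k$ with $d^k\ne0$ to the first cone containing $d^k$. This assignment is computable because $v^*$ has algebraic coordinates. If $j<k$ are assigned to the same cone, then $\|d^k\|_H\le\frac23\|d^j\|_H$.

Let $\mathcal{C}$ be the set of cones that receive infinitely many indices. If $\mathcal{C}$ is empty, then $d^k=0$ for large $k$ and the claim is clear. Otherwise let $n_k$ be the minimum, over the cones in $\mathcal{C}$, of the number of indices $j<k$ assigned to the cone. The sequence $(n_k)$ is nondecreasing and unbounded. It is computable, since the finite set $\mathcal{C}$ can be written into the algorithm. Only finitely many indices are assigned to cones outside $\mathcal{C}$. We can therefore take $r_k=C(2/3)^{n_k}$ for a large enough integer $C$.
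\end{proof}

By Theorem \ref{thm:strong}-(ii), such a rate cannot be computed from the data.

\section{Conclusion}

The convergence theorems of \cite{gm} cannot be completed by a computable rate for the last iterate. In exact arithmetic and from a suitable starting point, this already fails on one strictly feasible problem with eight variables and rational data, on which every decision is uniquely determined. With strongly convex quadratic costs, convergence can still be slower than any given computable rate. Quantitative guarantees for StoDCuP on these classes must therefore concern other quantities, such as the lower bound, the best iterate, or the number of bad iterations.

Our simulation uses several new cuts per iteration. We do not know whether the analogue of Theorem \ref{thm:multicut} holds for single-cut SDDP, or what the smallest possible number of variables in Theorem \ref{thm:main} is.

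\end{document}
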